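\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[left=1.25in,right=1.25in,top=0.9in,bottom=0.9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\bary}{bar}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\Mprob}{\mathbb{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{How Far Can Robustness Move a Bayesian Portfolio?}
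\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor learns an unknown drift, trades without constraints toward a wealth target under quadratic loss, and faces an adversary who pays a relative-entropy penalty. With one asset, Au showed that robustness shrinks the position under Gaussian and one-sided priors, and that this can fail under others. We determine exactly how much of the comparison survives when the prior is arbitrary and there are $d$ assets. The robust position always lies in an explicit bounded region around the non-robust one, whose radius is the mean of a tilted chi distribution. Every point of the region is attained by a prior with at most $d+1$ atoms. With one asset, this is so once ambiguity is high enough. With two or more, it is so at every positive ambiguity level, however small. In particular, robustness raises the volatility of wealth by less than $|g|\tau^{-1/2}\E|N|$, where $g\ne0$ is the gap to the target, $\tau$ is the horizon and $N$ is standard normal in $\R^d$, and the constant is sharp. For a precommitted mean--variance investor with a fixed weight on expected return, the largest rise over all priors has order $\eps^{-1/2}\log^{1/4}(1/\eps)$ as the ambiguity level $\eps$ tends to zero, uniformly in $d$.
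\end{abstract}

\section{Introduction}
\label{sec:introduction}

An investor who distrusts a model is expected to bet less on it. Au~\cite{au} proves this in a model that combines the Bayesian Markowitz problem of De~Franco, Nicolle, and Pham~\cite{defranco} with the entropy penalty of Hansen and Sargent~\cite{hansensargent}. There is one risky asset, its drift has a Gaussian prior, and the robust position lies between zero and the non-robust position. The December 2026 version of that paper, whose numbering we use, extends the comparison to priors that fix the sign of the drift. It also observes that under other priors the robust position can be larger, or can have the opposite sign \cite[Theorems~4.1 and~5.4, Remark~5.5]{au}.

This leaves the size of the failure open. It could be a small correction near the states where both positions vanish, or the two positions could be unrelated. Suppose that we see the non-robust portfolio but not the prior behind it. Which robust portfolios are possible?

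The question turns out to be geometric. In suitable units, each position is the barycenter of the terminal error under a Gaussian measure. Whatever the prior, the robust error is a log-concave function of the observed return, and it crosses the non-robust error at a single level. These two facts confine one barycenter to a region around the other. In the opposite direction, a few atoms in the prior can concentrate the non-robust error near the tip of a thin simplex while the robust error spreads over all of it. Such simplices fill the region.

\subsection*{Main results}

Let $g\ne0$ be the gap between wealth and target, $\tau$ the horizon, and $\eps$ the ambiguity level. Write $a$ and $b$ for the non-robust and robust positions, scaled by volatility and measured in units of $g/\sqrt\tau$. With one asset, every prior satisfies
\begin{equation}
\label{eq:intro}
    \E[N\mid N<a]\;<\;b\;<\;\E[N\mid N>a],
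\end{equation}
where $N$ is standard normal. Every pair $(a,b)$ that satisfies \eqref{eq:intro} arises from a two-point prior once $\eps g^2$ is large enough. So when the non-robust investor holds nothing, the robust one can hold anything below $\sqrt{2/\pi}$ in size. When $|a|$ is large, the robust investor overshoots by less than $1/|a|$, and a position on the opposite side is exponentially small.

With $d$ assets, the interval becomes an explicit region $\Reg_d(a)$ (Theorem~\ref{thm:range}). It yields
\[
    |b|<|a|+\E|N|,\qquad b\cdot(b-a)<d,
\]
where $N$ is now standard normal in $\R^d$, and both constants are sharp. In this notation, the comparison in~\cite{au} gives $b(b-a)\le0$. For $d\ge2$, the whole region is attained at each fixed $\eps>0$. Knowing that ambiguity is weak therefore does not narrow the set of possible robust portfolios at all. With one asset it does, but slowly: the largest value of $|b|-|a|$ is asymptotic to $1/\sqrt{\log(1/(\eps g^2))}$ as $\eps g^2\downarrow0$ (Theorem~\ref{thm:weak}).

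The priors that fill the region have large Sharpe ratios over the horizon, and we do not determine the region under a given bound on the drift. The order $\sqrt d$ of the excess is nevertheless reached, at a suitable ambiguity level, by independent assets with arbitrarily small Sharpe ratios (Proposition~\ref{prop:product}).

A mean--variance investor also selects the target. Under Gaussian learning, robustness does not increase this investor's initial position \cite[Theorem~6.1]{au}. We find the largest increase over all priors up to absolute constants (Theorem~\ref{thm:mv}). At a fixed weight on expected return, it grows like $\eps^{-1/2}\log^{1/4}(1/\eps)$ as ambiguity vanishes. Two-point priors under which the Markowitz investor starts with no position already reach this order.

\subsection*{Related work}

The game, its optimal payoff, and the mean--variance saddle are due to Au~\cite{au}, who builds on the martingale method under partial information~\cite{karatzaszhao} and the embedding of Zhou and Li~\cite{zhouli}. We repeat the short verifications because we need them for several assets.

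Earlier comparisons that we know of give conditions for an ordering of positions, or examples in which it fails. Gollier~\cite{gollier} shows that ambiguity aversion can raise demand in a static problem. Guan, Guo, and Xia~\cite{guan} give a sufficient condition for a decrease, and a numerical example of an increase, for equilibrium strategies with Gaussian learning. B\"auerle and MacKay~\cite{bauerlemackay} study mean--variance choice with learning under smooth ambiguity. For expected utility, Xia~\cite{xia} orders positions by risk aversion when coefficients are deterministic, while Rieder and B\"auerle~\cite{rieder} and Longo and Mainini~\cite{longo} treat an unknown drift of known sign. We make no assumption on the shape of the prior and compute the set of possible outcomes. The single crossing of two payoffs with the same price is a standard device~\cite{beiglbock,dybvig}, and it is also used in~\cite{au}.

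Cones are familiar extremizers in inequalities for barycenters, beginning with those of Minkowski and Gr\"unbaum~\cite{grunbaum}. Fradelizi~\cite{fradelizi} compares a log-concave function at its barycenter with its maximum. Gaussian versions of Gr\"unbaum's inequality appear in~\cite{gaussgrunbaum}, and~\cite{gilboa} maximizes the measure of a set with a given barycenter. We borrow the usual method of this literature, which is to compare a log-concave function with a log-affine one. We have not found the resulting inequality, Proposition~\ref{prop:barycenter}, in earlier work.

\paragraph{Organization.}
Section~\ref{sec:setup} expresses positions as barycenters. Section~\ref{sec:range} states the main theorem and proves the bound, and Section~\ref{sec:filling} constructs the priors. Section~\ref{sec:weak} treats weak ambiguity and small drifts, Section~\ref{sec:mv} treats mean--variance choice, and Section~\ref{sec:numerics} tabulates the region. The appendices contain the remaining proofs.

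\section{Priors, Payoffs, and Barycenters}
\label{sec:setup}

\subsection{Market and prior}

There are $d\ge1$ risky assets with a constant invertible volatility matrix $\sigma$. Observing their prices amounts to observing
\[
    Y_t=\rho t+W_t,\qquad 0\le t\le\tau,
\]
where $W$ is a Brownian motion in $\R^d$ and $\rho$ is the unknown vector of Sharpe ratios. If $u$ is the vector of discounted dollar holdings, we call $\pi=\sigma^\top u$ the position. Discounted wealth is $X_t=x+\int_0^t\pi\cdot dY$, so the Euclidean norm $|\pi|$ is the volatility of wealth. Time zero stands for any date at which the investors being compared have the same wealth and beliefs.

\begin{assumption}
\label{ass:model}
The horizon $\tau>0$ is finite. The vector $\vartheta=\sqrt\tau\rho$ is independent of $W$, and its law $\nu$, the prior, is any probability measure on $\R^d$ with finite second moment. Positions are predictable in the filtration of $Y$ and are not constrained.
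\end{assumption}

This assumption holds throughout. Let $\Prob$ be the law of $Y$, and let $\Mprob$ be the pricing measure, under which $Y$ is a Brownian motion. We write $\E$ for $\E_\Mprob$. Under $\Mprob$, the vector $N=Y_\tau/\sqrt\tau$ has the standard Gaussian law $\gamma$, with density $\phi$. The one-dimensional normal distribution function is $\Phi$. We have $d\Prob/d\Mprob=L(N)$, where
\begin{equation}
\label{eq:L}
    L(y)=\int e^{\vartheta\cdot y-|\vartheta|^2/2}\,\nu(d\vartheta),\qquad Z=\frac1L .
\end{equation}
The function $\log Z$ is smooth, and it is concave by H\"older's inequality. Completing the square, and restricting the integral to a ball of positive mass, give
\begin{equation}
\label{eq:growth}
    e^{-|y|^2/2}\le Z(y)\le Ce^{C|y|}
\end{equation}
with $C$ depending on $\nu$. Inside an expectation, functions of $y$ are evaluated at $N$.

\subsection{The two optimal errors}

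Fix a target $w$ and put $g=x-w$. At ambiguity level $\eps>0$, the investor minimizes
\[
    \sup_{\Qprob}\Bigl\{\E_\Qprob[(X_\tau-w)^2]-\frac1\eps\KL(\Qprob\Vert\Prob)\Bigr\},
\]
where $\Qprob$ ranges over the laws of $Y$ with finite relative entropy. As in~\cite{au}, a strategy is admissible if $\E\int_0^\tau|\pi|^2dt<\infty$ and $\E_\Prob[e^{\delta X_\tau^2}]<\infty$ for some $\delta>\eps$. The non-robust investor has $\eps=0$: then $\Qprob=\Prob$, and the second condition is replaced by $\E_\Prob[X_\tau^2]<\infty$. Let $I_\eps$ denote the inverse of $h\mapsto he^{\eps h^2}$.

\begin{proposition}[Optimal error, after {\cite[Theorem~3.1]{au}}]
\label{prop:payoff}
For every $\eps\ge0$, the unique optimal error $X_\tau-w$ is $G_\eps=I_\eps(cZ)$, where $c$ is the unique solution of $\E[G_\eps]=g$. The initial position is
\[
    \pi_\eps=\tau^{-1/2}\,\E[NG_\eps].
\]
\end{proposition}

If $g=0$, neither investor trades. For $g\ne0$ we define the \emph{scaled position}, and for a positive function $f$ its Gaussian barycenter, by
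\[
    b_\eps=\frac{\sqrt\tau}{g}\,\pi_\eps,\qquad \bary(f)=\frac{\E[Nf]}{\E[f]} .
\]
Thus $b_0=\bary(Z)$. For $\eps>0$, put $k=\eps g^2$ and $H=\sqrt\eps\,|G_\eps|$. After renaming the constant,
\begin{equation}
\label{eq:H}
    b_\eps=\bary(H),\qquad He^{H^2}=cZ,\qquad \E[H]=\sqrt k,\qquad c>0 .
\end{equation}
In particular, $b_\eps$ depends only on $\nu$ and $k$.

We can write $H=\Hf(\log(cZ))$, where $\Hf(\ell)>0$ solves $\Hf^2+\log\Hf=\ell$. This function satisfies
\begin{equation}
\label{eq:Hbounds}
    \Hf(\ell)\le e^\ell,\qquad
    \bigl|\Hf(\ell)-\sqrt{\ell_+}\bigr|\le1,\qquad
    \Hf'=\frac{\Hf}{1+2\Hf^2}.
\end{equation}
For the middle bound, both terms lie in $[0,1]$ when $\Hf\le1$, and $\Hf^2\le\ell\le(\Hf+1)^2$ otherwise.

\section{The Range of the Robust Position}
\label{sec:range}

\subsection{The region}

For an integer $j\ge1$ and $s\in\R$, put
\begin{equation}
\label{eq:R}
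    J_j(s)=\int_0^\infty r^{j-1}e^{-r^2/2-sr}\,dr,\qquad R_j(s)=\frac{J_{j+1}(s)}{J_j(s)} .
\end{equation}
So $R_d(s)$ is the mean of the tilted chi distribution $\chi_s$, which has density $r^{d-1}e^{-r^2/2-sr}/J_d(s)$ on $(0,\infty)$. For $a\in\R^d$, define
\begin{equation}
\label{eq:region}
    \Reg_d(a)=\bigl\{a+r\theta:\ |\theta|=1,\ 0\le r<R_d(a\cdot\theta)\bigr\}.
\end{equation}
The boundary point in direction $\theta$ is the Gaussian barycenter of an infinitely thin cone with apex $a$ and axis $\theta$. The set $\Reg_d(0)$ is the open ball of radius
\[
    R_d(0)=\E|N|=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)} .
\]
For $d=1$ we have $R_1(s)=\E[N-s\mid N>s]$, so $\Reg_1(a)$ is the interval in \eqref{eq:intro}.

\begin{theorem}[Exact range]
\label{thm:range}
Under Assumption~\ref{ass:model}, fix $g\ne0$.
\begin{enumerate}
\item[(i)] For every prior and all $0\le\eps'<\eps$, we have $b_\eps\in\Reg_d(b_{\eps'})$. In particular, $b_\eps\in\Reg_d(b_0)$.
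\item[(ii)] Let $d\ge2$. For every $\eps>0$, $a\in\R^d$, and $b\in\Reg_d(a)$, there is a prior with at most $d+1$ atoms such that $(b_0,b_\eps)=(a,b)$.
\item[(iii)] Let $d=1$, $a\in\R$, and $b\in\Reg_1(a)$. There is $k_0(a,b)$ such that the same conclusion holds whenever $\eps g^2\ge k_0(a,b)$.
\end{enumerate}
\end{theorem}

Every relation between $b_0$ and $b_\eps$ that holds for all priors and ambiguity levels is therefore a consequence of part~(i). We record two of them in the original units.

\begin{corollary}[Sharp substitutes for shrinkage]
\label{cor:constants}
For every prior, $\eps>0$, and $g\ne0$,
\begin{equation}
\label{eq:constants}
    |\pi_\eps|<|\pi_0|+\frac{|g|}{\sqrt\tau}\,\E|N|,\qquad
    \pi_\eps\cdot(\pi_\eps-\pi_0)<d\,\frac{g^2}{\tau}.
\end{equation}
Neither $\E|N|$ nor $d$ can be replaced by a smaller constant. If $d\ge2$, this remains true at each fixed $\eps$ and $g$.
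\end{corollary}

The rest of this section proves part~(i).

\subsection{A barycenter inequality}

We need some properties of the radius. For $j=1$ they are classical facts about the Mills ratio; see Sampford~\cite{sampford}.

\begin{lemma}[The radius function]
\label{lem:radius}
Each $R_j$ is a bijection from $\R$ onto $(0,\infty)$, and
\begin{equation}
\label{eq:Ridentities}
    R_j\,(s+R_{j+1})=j,\qquad R_j'=R_j\,(s+R_j)-j\in(-1,0).
\end{equation}
The function $q=1/R_d$ is convex, with $q'(s)>0$ and $q(s)-sq'(s)>0$ for all $s$.
\end{lemma}

The convexity of $q$ gives an inequality on a single ray, with a form that can be averaged over rays.

\begin{lemma}[One ray]
\label{lem:ray}
Let $s\in\R$, and let $\psi:[0,\infty)\to\R$ be continuous and convex with $\psi(0)=0$. If $\zeta$ is the probability measure proportional to $e^{-\psi}\chi_s$, then
\[
    q(s)\int r\,d\zeta+q'(s)\int\psi\,d\zeta\le1 .
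\]
\end{lemma}

\begin{proof}
The integrals are finite because $\psi$ has an affine minorant. Let $\bar r=\int r\,d\zeta$, and choose $s'$ with $R_d(s')=\bar r$. The density
\[
    f(r)=\frac{d\zeta}{d\chi_{s'}}(r)=f(0)\,e^{-\psi(r)+(s'-s)r}
\]
is continuous and log-concave. Suppose that $f(0)>1$. Then $\{f\ge1\}=[0,r_0]$ for some finite $r_0>0$, so $\int(r-r_0)(f-1)\,d\chi_{s'}<0$. This is impossible, since $\zeta$ and $\chi_{s'}$ have the same mass and mean. Hence $f(0)\le1$, and
\[
    0\le\KL(\zeta\Vert\chi_{s'})\le-\int\psi\,d\zeta+(s'-s)\bar r .
\]
Since $q$ is increasing and convex,
\[
    q(s)\bar r+q'(s)\int\psi\,d\zeta
    \le\bigl(q(s)+q'(s)(s'-s)\bigr)\bar r\le q(s')\bar r=1. \qedhere
\]
\end{proof}

\begin{proposition}[Barycenter inequality]
\label{prop:barycenter}
Let $\Psi:\R^d\to\R$ be convex, and let $\eta$ be the probability measure proportional to $e^{-\Psi}\gamma$. If $a\in\R^d$ satisfies $\Psi(a)\le\int\Psi\,d\eta$, then the mean $b$ of $\eta$ lies in $\Reg_d(a)$.
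\end{proposition}

\begin{proof}
We may assume that $b\ne a$ and $\Psi(a)=0$, so that $\int\Psi\,d\eta\ge0$. Put $s=a\cdot(b-a)/|b-a|$. In polar coordinates $y=a+r\theta$, the conditional law of $r$ given $\theta$ under $\eta$ is proportional to $e^{-\psi_\theta}\chi_s$, where
\[
    \psi_\theta(r)=\Psi(a+r\theta)+(a\cdot\theta-s)r .
\]
Apply Lemma~\ref{lem:ray} on every ray, with the same $s$, and average over $\theta$. This gives
\[
    \bigl(q(s)-sq'(s)\bigr)\int|y-a|\,d\eta+q'(s)\,a\cdot(b-a)+q'(s)\int\Psi\,d\eta\le1 .
\]
The last term is nonnegative, and the middle term equals $sq'(s)|b-a|$. The coefficient of the first integral is positive by Lemma~\ref{lem:radius}. That integral strictly exceeds $|b-a|$, because $\eta$ has full support. Hence $q(s)|b-a|<1$, which is the claim.
\end{proof}

\subsection{From the budget to the bound}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i)]
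Changing the sign of $g$ leaves the scaled positions unchanged, so let $g>0$. Write $G=G_\eps$ and $\widetilde G=G_{\eps'}$, with budget roots $c$ and $\tilde c$. Both errors are positive. We have $\log G+\eps G^2=\log(cZ)$, and the inverse of $v\mapsto v+\eps e^{2v}$ is increasing and concave. Since $\log Z$ is concave, so is $\log G$. Also $\min\{1,e^{-\eps}cZ\}\le G\le cZ$, so $|\log G|$ grows at most quadratically by \eqref{eq:growth}.

Dividing the two first-order conditions gives
\[
    \frac{G\,e^{\eps'G^2}}{\widetilde G\,e^{\eps'\widetilde G^2}}=\frac c{\tilde c}\,e^{-(\eps-\eps')G^2}.
\]
If $c\le\tilde c$, then $G<\widetilde G$ everywhere, contrary to $\E[G]=\E[\widetilde G]$. So there is a constant $h>0$ such that $G-\widetilde G$ has the sign of $h-G$. The convex function $\Psi=-\log(G/h)$ therefore satisfies $(G-\widetilde G)\Psi\ge0$. By Jensen's inequality,
\begin{equation}
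\label{eq:crossing}
    \Psi(b_{\eps'})\le\frac{\E[\Psi\widetilde G]}{g}\le\frac{\E[\Psi G]}{g}.
\end{equation}
Now apply Proposition~\ref{prop:barycenter} with $\eta=G\gamma/g$ and $a=b_{\eps'}$.
\end{proof}

\section{Filling the Region}
\label{sec:filling}

A prior with $d+1$ atoms can make $Z$ nearly proportional to $e^{-nF}$, where $F$ is the gauge of a simplex and $n$ is large. The non-robust error then concentrates at the zero of $F$. The robust error grows only like the square root of $\log Z$, so it spreads over a whole sublevel set. The next lemma makes this precise.

\begin{lemma}[Steep likelihoods]
\label{lem:steep}
Along a sequence $n\to\infty$, let continuous functions $F_n$ and $m_n$ on $\R^d$ converge locally uniformly to $F$ and $m$. Suppose that $m>0$, that $F\ge0$ has a unique zero $\xi$, and that
\[
    F_n(z)\ge|z|/C-C,\qquad 0<m_n(z)\le Ce^{C|z|}
\]
for a constant $C>0$. Let $H_n=\Hf(n(h_n-F_n))$, where the numbers $h_n$ are such that
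\[
    n^{-1/2}\int H_nm_n\,dz\longrightarrow\int\sqrt{(1-F)_+}\,m\,dz .
\]
Then the center of mass of $e^{-nF_n}m_n\,dz$ tends to $\xi$, and that of $H_nm_n\,dz$ tends to the center of mass of $\sqrt{(1-F)_+}\,m\,dz$.
\end{lemma}

To reach a prescribed pair exactly, we use the Poincar\'e--Miranda theorem~\cite{kulpa}: a continuous map from a box in $\R^j$ to $\R^j$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one.

\begin{proof}[Proof of Theorem~\ref{thm:range}(ii) and (iii)]
An orthogonal map applied to the prior acts in the same way on both positions. We may therefore assume that, in $\R\times\R^{d-1}$,
\[
    a=(s,a'),\qquad b=a+(r,0),\qquad 0\le r<R_d(s).
\]
Write $z=(z_1,z')$ and $m(z)=e^{-z_1^2/2-sz_1}$. Let $v_1,\dots,v_d$ be the vertices of a regular simplex in $\R^{d-1}$ centered at the origin. When $d=1$, all vectors in $\R^{d-1}$ are zero and there is no integration in $z'$.

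\smallskip
\emph{Step 1: limiting shapes.}
For $\delta>0$, and for $p\in\R^{d-1}$ with $\delta+v_j\cdot p>0$ for all $j$, define
\[
    f_0(z)=\delta z_1,\qquad f_j(z)=\frac{v_j\cdot z'-z_1}{\delta+v_j\cdot p}\quad(1\le j\le d).
\]
For $\xi=(\xi_1,\xi')\in\R^d$, let $F(z)=\max_{0\le j\le d}f_j(z-\xi)$. The set
\[
    K_\delta=\{z:\ z_1\le1/\delta,\ \max_jv_j\cdot z'\le z_1+\delta\}
\]
is a bounded simplex, and $F(\xi+\cdot)$ is the gauge of $K_\delta+(0,p)$. Hence $F\ge0$ vanishes only at $\xi$, and
\[
    \sqrt{(1-F)_+}=\int_0^1\mathbf 1_{\xi+hK_\delta+(0,hp)}\,\frac{dh}{2\sqrt{1-h}} .
\]
Each section of $K_\delta$ at fixed $z_1$ is centered at $z'=0$, and $m$ does not depend on $z'$. It follows that the measure $\sqrt{(1-F)_+}\,m\,dz$ has
\begin{equation}
\label{eq:limitshape}
    \text{mass }M(\xi_1,\delta),\qquad
    \text{center of mass }\bigl(T(\xi_1,\delta),\ \xi'+\kappa(\xi_1,\delta)\,p\bigr),
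\end{equation}
for continuous functions $M>0$, $T$, and $\kappa>0$.

Take $\xi=0$ and $p=0$. As $\delta\downarrow0$, the weight $\sqrt{(1-F)_+}$ tends almost everywhere to the indicator of the cone $\{\max_jv_j\cdot z'<z_1\}$. It is dominated by the indicator of $\{\max_jv_j\cdot z'\le z_1+1\}$. The sections of the cone have volume proportional to $z_1^{d-1}$, so $T(0,\delta)\to R_d(s)>r$.

As $\delta\uparrow\infty$, substitute $z'=\delta z''$. The weight tends almost everywhere to $\mathbf 1_{\{z_1<0\}}\sqrt{(1-\max_jv_j\cdot z'')_+}$, and it is dominated by the indicator of $\{\max_jv_j\cdot z''\le2\}$. So $T(0,\delta)$ has a strictly negative limit.

We can therefore choose $0<\delta_-<\delta_+$, and then a small $\iota>0$, such that
\begin{equation}
\label{eq:faces}
    T(\xi_1,\delta_-)>r>T(\xi_1,\delta_+)\qquad\text{for }|\xi_1|\le\iota,
\end{equation}
and such that all $\delta+v_j\cdot p$ are positive for $(\xi,\delta,p)$ in the box
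\[
    \mathcal B=[-\iota,\iota]^d\times[\delta_-,\delta_+]\times[-\iota,\iota]^{d-1}\subset\R^{2d}.
\]

\smallskip
\emph{Step 2: the priors.}
Fix a width $\omega\in(0,1]$ and change coordinates by $y=a+(z_1,\omega z')$. Then
\[
    \gamma(dy)=\phi(a)\,\omega^{d-1}m_\omega(z)\,dz,\qquad
    m_\omega(z)=m(z)\,e^{-\omega a'\cdot z'-\omega^2|z'|^2/2}\le e^{|a||z|}.
\]
Given a point of $\mathcal B$, define the real number $n>0$ by
\begin{equation}
\label{eq:tuning}
    \phi(a)\,\omega^{d-1}\sqrt n\,M(\xi_1,\delta)=\sqrt k .
\end{equation}
Each $nf_j(z-\xi)$ is an affine function $\vartheta_j\cdot y+\beta_j$ of $y$. Let $\nu$ put mass proportional to $e^{\beta_j+|\vartheta_j|^2/2}$ at $\vartheta_j$, for $0\le j\le d$. By \eqref{eq:L}, $Z$ is proportional to $e^{-nF_n}$, where
\[
    F_n(z)=\frac1n\log\sum_{j=0}^de^{nf_j(z-\xi)},\qquad
    F\le F_n\le F+\frac{\log(d+1)}n .
\]
Thus $H=\Hf(n(h_n-F_n))$ for some number $h_n$. By \eqref{eq:tuning}, the budget $\E[H]=\sqrt k$ reads
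\[
    n^{-1/2}\int Hm_\omega\,dz=M(\xi_1,\delta).
\]

\smallskip
\emph{Step 3: reaching the pair.}
Let $A=(A_1,A')$ and $B=(B_1,B')$ be the $z$-coordinates of $b_0$ and $b_\eps$ under this prior. For fixed $\omega$ and $k$, they are continuous on $\mathcal B$. Indeed, the atoms and weights are continuous, the budget is strictly increasing in its root, and dominated convergence applies.

If $d\ge2$, keep $k$ fixed and let $\omega\downarrow0$. If $d=1$, let $k\uparrow\infty$. In both cases \eqref{eq:tuning} gives $n\to\infty$ uniformly on $\mathcal B$. The simplices $K_\delta+(0,p)$ are uniformly bounded, so Lemma~\ref{lem:steep} applies along every convergent sequence of points of $\mathcal B$. By compactness and \eqref{eq:limitshape},
\[
    (A,\ r-B_1,\ B'-A')\longrightarrow\bigl(\xi,\ r-T(\xi_1,\delta),\ \kappa(\xi_1,\delta)\,p\bigr)
\]
uniformly on $\mathcal B$. By \eqref{eq:faces}, the limit satisfies the strict sign conditions of the Poincar\'e--Miranda theorem. So does the map on the left, for all small $\omega$ when $d\ge2$ and for all large $k$ when $d=1$. At a zero of that map, $A=0$ and $B=(r,0)$, which means that $b_0=a$ and $b_\eps=b$.
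\end{proof}

Equation \eqref{eq:tuning} shows why the number of assets matters. With a second asset the simplex can be made thin. A very large error on it is then cheap under the pricing measure, and robustness is felt at any ambiguity level.

\section{Weak Ambiguity and Small Drifts}
\label{sec:weak}

With one asset there is no direction in which to make the simplex thin. Large errors can still be placed far in the Gaussian tail, and this determines how quickly the comparison of~\cite{au} is restored as ambiguity vanishes.

\begin{theorem}[Largest excess with one asset]
\label{thm:weak}
Let $d=1$ and $k=\eps g^2>0$, and put $S(k)=\sup_\nu(|b_\eps|-|b_0|)$. Then
\[
    \lim_{k\downarrow0}S(k)\sqrt{\log(1/k)}=1,\qquad \lim_{k\uparrow\infty}S(k)=\sqrt{2/\pi}.
\]
Both limits are unchanged if the supremum is restricted to priors with at most two atoms.
\end{theorem}

In particular, the restriction on $\eps g^2$ in Theorem~\ref{thm:range}(iii) cannot be dropped. The rate comes from a threshold at $|b_0|\approx\sqrt{\log(1/k)}$. Below it, the budget leaves no room for a noticeable excess. Above it, the bound $R_1(|b_0|)\approx1/|b_0|$ can be approached.

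The priors used so far have large atoms. The next result shows that an excess of order $\sqrt d$ does not need a large Sharpe ratio in any single asset.

\begin{proposition}[Independent assets]
\label{prop:product}
Let $\vartheta_-<0<\vartheta_+$ with $\vartheta_-+\vartheta_+\ne0$. There are a prior $\nu_1$ on $\{\vartheta_-,\vartheta_+\}$ and a constant $\alpha>0$ with the following property. For every $d\ge1$ and $g\ne0$, the prior $\nu_1^{\otimes d}$ has $b_0=0$, while $|b_\eps|\ge\alpha\sqrt d$ for some $\eps>0$.
\end{proposition}

The proof writes a power of $Z$, which factors over the assets, as a mixture of robust errors at different ambiguity levels.

\section{Mean--Variance Choice under Arbitrary Priors}
\label{sec:mv}

Fix a weight $\lambda>0$ on expected return. The precommitted investor of \cite[Section~6]{au} minimizes
\begin{equation}
\label{eq:mv}
    \sup_\Qprob\Bigl\{\Var_\Qprob(X_\tau)-2\lambda\E_\Qprob[X_\tau]-\frac1\eps\KL(\Qprob\Vert\Prob)\Bigr\}
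\end{equation}
over admissible strategies, again with $\Qprob=\Prob$ when $\eps=0$. The optimal payoff has the same form as before, with a different equation for the constant.

\begin{proposition}[Mean--variance payoff, after {\cite[Theorem~6.1]{au}}]
\label{prop:mvpayoff}
For every $\eps\ge0$, the unique optimal terminal wealth in \eqref{eq:mv} is $x+\E[G]-G$, where $G=I_\eps(cZ)$ and $c>0$ is the unique solution of $\E[1/G]=1/\lambda$. The initial position is $\Pi_\eps=-\tau^{-1/2}\E[NG]$.
\end{proposition}

The two investors now have different gaps, and both gaps depend on the prior. We therefore measure the excess in terms of $\eps$ and $\lambda$. Put
\[
    \Theta=\frac1{\sqrt{\eps\tau}}\,\log^{1/4}\!\Bigl(e+\frac1{\lambda\sqrt\eps}\Bigr).
\]

\begin{theorem}[Largest mean--variance excess]
\label{thm:mv}
There is an absolute constant $c_0>0$ such that, for all $d\ge1$ and $\tau,\eps,\lambda>0$,
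\[
    c_0\,\Theta\;\le\;\sup_{\nu:\,\Pi_0=0}|\Pi_\eps|
    \;\le\;\sup_\nu\bigl(|\Pi_\eps|-|\Pi_0|\bigr)
    \;\le\;\sup_\nu|\Pi_\eps|\;\le\;10\,\Theta .
\]
The lower bound already holds for two-point priors.
\end{theorem}

The largest excess thus diverges as ambiguity vanishes, along priors that depend on $\eps$. The fourth root comes from two square roots. When $\lambda\sqrt\eps$ is small, the drift must have size $n\approx\sqrt{2\log(1/(\lambda\sqrt\eps))}$ before $H=\sqrt\eps\,G$ reaches order one on typical paths under $\Mprob$. Then $\log Z$ has slope $n$, and $H$ varies by about $\sqrt n$.

\section{Numerical Illustrations}
\label{sec:numerics}

Table~\ref{tab:range} gives the possible robust positions along a line through the origin and the non-robust position, which has coordinate $a\ge0$. For one asset, the endpoints are $-\phi(a)/\Phi(a)$ and $\phi(a)/\Phi(-a)$. For two assets, \eqref{eq:Ridentities} shows that they are $-1/R_1(-a)$ and $1/R_1(a)$.

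\begin{table}[htbp]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$a$ & One asset, Gaussian prior~\cite{au} & One asset, any prior & Two assets, any prior\\
\midrule
$0$   & $\{0\}$   & $(-0.798,\ 0.798)$ & $(-1.253,\ 1.253)$\\
$0.5$ & $(0,\ 0.5)$ & $(-0.509,\ 1.141)$ & $(-0.991,\ 1.560)$\\
$1$   & $(0,\ 1)$   & $(-0.288,\ 1.525)$ & $(-0.777,\ 1.904)$\\
$2$   & $(0,\ 2)$   & $(-0.055,\ 2.373)$ & $(-0.487,\ 2.679)$\\
$3$   & $(0,\ 3)$   & $(-0.004,\ 3.283)$ & $(-0.333,\ 3.532)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the scaled robust position over all $\eps>0$, rounded to three decimals. The last two columns are exact ranges by Theorem~\ref{thm:range}.}
\label{tab:range}
\end{table}

The room for a reversal closes at a Gaussian rate with one asset, but only like $1/a$ with two.

\section{Conclusion}
\label{sec:conclusion}

Without assumptions on the shape of the prior, the rule that a robust investor trades less is replaced by the inclusion $b_\eps\in\Reg_d(b_0)$. Priors with $d+1$ atoms show that nothing stronger is true, and with at least two assets they show it at every positive ambiguity level. When the investor also chooses the target, the largest excess over all priors diverges as ambiguity vanishes.

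Any improvement must use more information, such as a bound on the drift or log-concavity of the prior. The exact regions for those classes remain open, as does the exact region for one asset at a fixed ambiguity level.

\appendix

\section{The optimal error}

We use the Gibbs variational formula~\cite{dupuisellis} in the form of \cite[Section~3.1]{au}. If $\E_\Prob[e^{\delta G^2}]<\infty$ for some $\delta>\eps>0$, then $\E_\Qprob[G^2]<\infty$ for every $\Qprob$ of finite entropy, and
\[
    \sup_\Qprob\Bigl\{\E_\Qprob[G^2]-\frac1\eps\KL(\Qprob\Vert\Prob)\Bigr\}=\frac1\eps\log\E_\Prob[e^{\eps G^2}].
\]
The supremum is attained by the measure proportional to $e^{\eps G^2}\Prob$.

\begin{proof}[Proof of Proposition~\ref{prop:payoff}]
Since $|I_\eps(cZ)|\le|c|Z$, the map $c\mapsto\E[I_\eps(cZ)]$ is finite and continuous. It is odd, strictly increasing, and unbounded, so the root exists and is unique. By \eqref{eq:growth}, $Z$ has all positive moments under $\Mprob$ and $\Prob$. For $\eps>0$ we have $e^{\eps G_\eps^2}\le e^\eps+|c|Z$, so $G_\eps$ has all square-exponential moments under $\Prob$. Its replicating strategy is therefore admissible.

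Every admissible error $G$ has $\E[G]=g$, so $\E_\Prob[Z(G-G_\eps)]=0$. For $\eps>0$, strict convexity gives
\[
    e^{\eps G^2}\ge e^{\eps G_\eps^2}+2\eps cZ(G-G_\eps),
\]
with equality only where $G=G_\eps$. Taking $\Prob$-expectations proves optimality and uniqueness. For $\eps=0$, use $G^2\ge G_0^2+2cZ(G-G_0)$ instead.

The replicating wealth is $w+V(t,Y_t)$, where $V(t,y)=\E[G_\eps((y+\sqrt{\tau-t}\,N)/\sqrt\tau)]$, and the position is $\nabla V(t,Y_t)$. Differentiating the Gaussian kernel gives $\nabla V(0,0)=\tau^{-1/2}\E[NG_\eps]$.
\end{proof}

\section{The radius and the sharp constants}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Since $J_j'=-J_{j+1}$, we have $-R_j'=J_{j+2}/J_j-R_j^2$. This is a variance, so $R_j'<0$. Integration by parts gives
\[
    J_{j+2}+sJ_{j+1}=jJ_j,\qquad J_2+sJ_1=1,
\]
and the two identities in \eqref{eq:Ridentities} follow. The function $s+R_j(s)$ equals $1/J_1$ if $j=1$ and $(j-1)/R_{j-1}$ if $j\ge2$. It is therefore positive and has a positive derivative. Hence $R_j'>-1$, and $R_j(s)>-s\to\infty$ as $s\to-\infty$. Also $R_j(s)<j/s$ for $s>0$, so $R_j$ is onto $(0,\infty)$.

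Differentiating the second identity twice gives
\[
    R_j''=(s+2R_j)R_j'+R_j,\qquad R_j'''=(s+2R_j)R_j''+2R_j'(1+R_j').
\]
The function $E=J_j^2e^{-s^2/2}$ satisfies $E'=-(s+2R_j)E$, so
\[
    (ER_j'')'=2ER_j'(1+R_j')<0 .
\]
As $s\to\infty$, $J_j$ stays bounded and $R_j''=O(s)$, so $ER_j''\to0$. Hence $R_j''>0$ everywhere, and $q=(s+R_{d+1})/d$ is convex.

Finally, $q'>0$ because $R_d'<0$. This gives $q-sq'>0$ for $s\le0$. For $s>0$, we have $q-sq'=(R_{d+1}-sR_{d+1}')/d>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
By Theorem~\ref{thm:range}(i), we can write $b_0=a_\perp+s\theta$ and $b_\eps=a_\perp+(s+r)\theta$, with $|\theta|=1$, $a_\perp\perp\theta$, and $0\le r<R_d(s)$.

If $s\ge0$, then $|b_\eps|-|b_0|\le r<R_d(0)$. If $s<0$ and $s+r\le0$, then $|b_\eps|\le|b_0|$. If $s<0<s+r$, then $s+r<s+R_d(s)<R_d(0)$ because $R_d'>-1$, and so $|b_\eps|<|a_\perp|+R_d(0)$. This proves the first inequality. Next, $b_\eps\cdot(b_\eps-b_0)=r(s+r)$. If this is positive, it is less than $R_d(s)(s+R_d(s))=d+R_d'(s)<d$.

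For sharpness, use parts (ii) and (iii) of the theorem. The first constant is approached with $a=0$ and $r\uparrow R_d(0)$. The second is approached with $a=s\theta$, $r\uparrow R_d(s)$, and $s\to\infty$, because $R_d\,(s+R_d)=d+R_d\,(R_d-R_{d+1})\to d$.
\end{proof}

\section{Steep likelihoods}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Fix a neighborhood of $\xi$. There is $\iota>0$ such that, for large $n$, we have $F_n\ge2\iota(1+|z|)$ outside this neighborhood and $F_n\le\iota$ on a smaller one. The total mass of $e^{-nF_n}m_n\,dz$ is then at least a positive constant times $e^{-n\iota}$. The integral of $1+|z|$ outside the neighborhood is $O(e^{-2n\iota})$. This proves the first claim.

Let $h_n'\to h$ be any convergent sequence. By \eqref{eq:Hbounds},
\[
    n^{-1/2}\Hf\bigl(n(h_n'-F_n)\bigr)\longrightarrow\sqrt{(h-F)_+}
\]
locally uniformly, and outside a fixed ball the left side is at most $e^{-n|z|/(2C)}$. Its mass and first moments against $m_n\,dz$ therefore converge to those of $\sqrt{(h-F)_+}\,m\,dz$. The limiting mass is strictly increasing in $h>0$, and $\Hf$ is increasing. Comparing $h_n$ with constant sequences on either side of $1$ shows that $h_n\to1$. Taking $h_n'=h_n$ proves the second claim.
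\end{proof}

\section{Weak ambiguity and independent assets}

\subsection{One asset}

We use three standard facts on the line. A probability measure with a log-concave density relative to $\gamma$ has variance at most one~\cite{brascamplieb}. A log-concave density $f$ of variance one satisfies $f\le1$ \cite[Lemma~5.5]{lovaszvempala}. Finally, since the Gaussian maximizes entropy at a given variance, such a density has
\begin{equation}
\label{eq:entropy}
    \exp\Bigl(\int f\log f\Bigr)\ge(2\pi e)^{-1/2}>\frac15 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The limit as $k\uparrow\infty$ follows from Corollary~\ref{cor:constants} and Theorem~\ref{thm:range}(iii) with $a=0$. For the other limit, put $D=\sqrt{\log(1/k)}$, so that $\sqrt k=e^{-D^2/2}$, and fix $\iota\in(0,1)$.

\smallskip
\emph{Lower bound.}
Let $s=(1+\iota)D$ and $y=s+z/s$, so that
\[
    \gamma(dy)=s^{-1}\phi(s)\,e^{-z-z^2/(2s^2)}\,dz .
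\]
Fix $\delta>0$, put $F(z)=\max\{\delta z,-z/\delta\}$, and define $n$ by
\[
    s^{-1}\phi(s)\sqrt n\int\sqrt{(1-F)_+}\,e^{-z}\,dz=\sqrt k .
\]
Then $n\to\infty$ as $k\downarrow0$. Take the two-point prior with $L$ proportional to $e^{n\delta z}+e^{-nz/\delta}$. By Lemma~\ref{lem:steep}, both positions are positive for small $k$, and $s(b_\eps-b_0)$ tends to the center of mass of $\sqrt{(1-F)_+}\,e^{-z}dz$. As $\delta\downarrow0$, this center tends to $1$, the mean of the exponential law. Hence $\liminf_{k\downarrow0} DS(k)\ge1/(1+\iota)$.

\smallskip
\emph{Upper bound.}
Write $a=b_0$ and $b=b_\eps$. By reflection, it suffices to consider priors with $b>|a|$. Theorem~\ref{thm:range}(i) and Lemma~\ref{lem:radius} give $b<a+R_1(a)\le|a|+R_1(|a|)$. If $|a|\ge(1-\iota)D$, it follows that $b-|a|<1/((1-\iota)D)$. It remains to show that, for $D$ large in terms of $\iota$, no prior has
\begin{equation}
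\label{eq:contra}
    |a|<(1-\iota)D\qquad\text{and}\qquad b-|a|\ge1/D .
\end{equation}

Suppose that \eqref{eq:contra} holds. Then $b<(1-\iota)D+1$. The probability measure $\eta=H\gamma/\sqrt k$ has mean $b$ and standard deviation $\varsigma\le1$. In the variable $z=(y-b)/\varsigma$, its density
\[
    f(z)=\varsigma H(y)\phi(y)/\sqrt k
\]
is log-concave, with mean zero and variance one. Put $z_a=(a-b)/\varsigma$.

We first bound $\varsigma$ from below. Jensen's inequality and \eqref{eq:entropy} give $f(0)>1/5$. By \eqref{eq:crossing}, $\log H(a)\ge\int\log H\,d\eta$. Since $a^2\le b^2$, also $\log\phi(a)\ge\int\log\phi\,d\eta$. Adding these and using \eqref{eq:entropy} gives $f(z_a)>1/5$. By log-concavity, $f>1/5$ on $[z_a,0]$, so $|z_a|<5$ and $\varsigma>1/(5D)$.

Next, $H$ is small near $b$. On the window $|z|\le\iota D/4$ we have $|y|\le(1-\iota/2)D$ for large $D$. Since $f\le1$,
\[
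    H(y)\le\frac{\sqrt k}{\varsigma\,\phi(y)}
    \le5\sqrt{2\pi}\,D\,e^{-(1-(1-\iota/2)^2)D^2/2}\le e^{-D}
\]
there, again for large $D$. The function $\tilde f=fe^{H^2}$ is proportional to $Z\phi$ by \eqref{eq:H}. It is therefore log-concave, with center of mass $z_a$. It satisfies $\tilde f\ge f$ everywhere, and $\tilde f\le(1+e^{-D})f$ on the window.

Because $f$ is a log-concave density with $f(0)>1/5$, we have $f(\pm30)\le1/30$. For large $D$ the window contains $\pm30$, so $\tilde f(\pm30)\le1/15\le\tilde f(0)/e$ and $\tilde f(0)\le2$. Log-concavity now gives $\tilde f(z)\le2e^{-|z|/30}$ for $|z|\ge30$. Using $\int\tilde f\ge1$ and $\int zf=0$, we obtain
\[
    b-|a|\le|z_a|\le\int|z|(\tilde f-f)\,dz
    \le e^{-D}+\int_{|z|>\iota D/4}2|z|e^{-|z|/30}\,dz .
\]
The right side is $o(1/D)$ and does not depend on the prior, which contradicts \eqref{eq:contra}. Hence $\limsup_{k\downarrow0} DS(k)\le1/(1-\iota)$. Let $\iota\downarrow0$ in both bounds.
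\end{proof}

\subsection{Independent assets}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
By reflection, assume that $\vartheta_+>|\vartheta_-|$. Let $L_1=1/Z_1$ be the likelihood of a prior on $\{\vartheta_-,\vartheta_+\}$. As the weight of $\vartheta_+$ goes from $0$ to $1$, $\bary(Z_1)$ moves continuously from $-\vartheta_->0$ to $-\vartheta_+<0$. Choose $\nu_1$ with $\bary(Z_1)=0$. Both of its weights are positive.

The function $\beta\mapsto\E[NZ_1^\beta]$ is entire, because $|\log Z_1|$ grows at most linearly. For $y>0$ we have $L_1(y)\ge c_1e^{\vartheta_+y}$ with $c_1>0$, and for $y<0$ we have $L_1(y)\le e^{\vartheta_-y}$. Hence
\[
    \E[NZ_1^{-j}]\ge c_1^j\,j\vartheta_+\,e^{j^2\vartheta_+^2/2}-(1+j|\vartheta_-|)\,e^{j^2\vartheta_-^2/2}>0
\]
for large $j$. The entire function is thus not identically zero, so there is $\beta\in(0,1)$ with $\alpha:=|\bary(Z_1^\beta)|>0$.

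Under $\nu_1^{\otimes d}$ we have $Z(y)=\prod_iZ_1(y_i)$, so $b_0=0$ and $|\bary(Z^\beta)|=\alpha\sqrt d$. A change of variable gives
\[
    \int_0^\infty I_1(cZ)\,\frac{dc}{c^{1+\beta}}=Z^\beta\int_0^\infty I_1(c)\,\frac{dc}{c^{1+\beta}},
\]
and the last integral is finite by \eqref{eq:Hbounds}. By Fubini's theorem, $\bary(Z^\beta)$ is an average of the vectors $\bary(I_1(cZ))$ over $c>0$. One of them therefore has norm at least $\alpha\sqrt d$. By \eqref{eq:H}, it equals $b_\eps$ for $\eps=(\E[I_1(cZ)]/g)^2$.
\end{proof}

\section{Mean--variance choice}

\subsection{The optimal payoff}

\begin{proof}[Proof of Proposition~\ref{prop:mvpayoff}]
We have $1/G=e^{\eps G^2}L/c$. Separating the cases $G\ge h$ and $G<h$ gives
\begin{equation}
\label{eq:reciprocal}
    \frac Lc\le\frac1G\le\frac1h+\frac{e^{\eps h^2}L}{c}\qquad\text{for every }h>0 .
\end{equation}
Since $\E[L]=1$, the map $c\mapsto\E[1/G]$ decreases continuously and strictly from $\infty$ to $0$. So the root exists and is unique.

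Put $w=x+\E[G]$ and $X^\star=w-G$, which is admissible as in Proposition~\ref{prop:payoff}. The probability measure $\Qprob^\star=(\lambda/G)\,\Mprob$ is proportional to $e^{\eps G^2}\Prob$, and $\E_{\Qprob^\star}[G]=\lambda$. For every $\Qprob$ allowed in \eqref{eq:mv},
\[
    \Var_\Qprob(X^\star)-2\lambda\E_\Qprob[X^\star]
    =\E_\Qprob[G^2]-(\E_\Qprob[G]-\lambda)^2+\lambda^2-2\lambda w .
\]
By the Gibbs formula when $\eps>0$, and trivially when $\eps=0$, the measure $\Qprob^\star$ attains the supremum for $X^\star$.

Any other admissible wealth is $X^\star+\Delta$ with $\E[\Delta]=0$, so that $\E_{\Qprob^\star}[G\Delta]=0$. At the fixed measure $\Qprob^\star$, its objective exceeds that of $X^\star$ by
\[
    \Var_{\Qprob^\star}(\Delta)-2\E_{\Qprob^\star}[G\Delta]=\Var_{\Qprob^\star}(\Delta),
\]
which is positive unless $\Delta=0$. The position is computed as in Proposition~\ref{prop:payoff}.
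\end{proof}

For $\eps>0$, put $\mu=\lambda\sqrt\eps$, $H=\sqrt\eps\,G$, and $\hat c=\sqrt\eps\,c$. Then $H=\Hf(\log(\hat cZ))$. Taking expectations in \eqref{eq:reciprocal} with $h=2\lambda$ bounds the root, and we have
\begin{equation}
\label{eq:mvscaled}
    \sqrt{\eps\tau}\,|\Pi_\eps|=|\E[NH]|,\qquad \mu\le\hat c\le2\mu e^{4\mu^2}.
\end{equation}

\subsection{The upper bound}

The next lemma starts from a gradient estimate for Gaussian mixtures, of the kind familiar from Hamilton's work on the heat equation~\cite{hamilton}.

\begin{lemma}[Oscillation of the robust payoff]
\label{lem:oscillation}
Let $\tilde\nu$ be a measure on $\R$ of total mass $M\in(0,\infty)$, and put $\ell(y)=-\log\int e^{\vartheta y-\vartheta^2/2}\tilde\nu(d\vartheta)$. Then
\[
    |\Hf(\ell(y))-\Hf(\ell(0))|\le4(1+y^2)\log^{1/4}(e+M)\qquad\text{for all }y .
\]
\end{lemma}

\begin{proof}
Put $D=\log(e+M)\ge1$. The probability measure $e^{\ell(y)+\vartheta y-\vartheta^2/2}\tilde\nu(d\vartheta)$ has mean $-\ell'(y)$. Jensen's inequality for the convex function $\vartheta\mapsto e^{\vartheta^2/2-\vartheta y}$ gives $e^{(\ell')^2/2+y\ell'}\le Me^\ell$. Hence
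\[
    |\ell'|\le2|y|+\sqrt{2(D+\ell_+)} .
\]
The function $U=\sqrt{D+\ell_+}-\sqrt D$ is locally Lipschitz, and it follows that $|U'|\le|y|+1$ almost everywhere. So $|U(y)-U(0)|\le1+y^2$.

Now $\sqrt{\ell_+}=\varphi(U)$, where $\varphi(v)=(v^2+2\sqrt D\,v)^{1/2}$ is increasing and concave on $[0,\infty)$, with $\varphi(0)=0$. Therefore
\[
    \bigl|\sqrt{\ell_+(y)}-\sqrt{\ell_+(0)}\bigr|\le\varphi(1+y^2)\le\sqrt3\,D^{1/4}(1+y^2).
\]
By \eqref{eq:Hbounds}, replacing $\sqrt{\ell_+}$ by $\Hf(\ell)$ adds at most $2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mv}]
By rotation, it suffices to bound $|\E[N_1H]|$, where $N=(N_1,N')$. For fixed $y'$, the function $y_1\mapsto\log(\hat cZ(y_1,y'))$ has the form in Lemma~\ref{lem:oscillation}, with mass
\[
    M(y')=\hat c^{-1}\int e^{\vartheta'\cdot y'-|\vartheta'|^2/2}\,\nu(d\vartheta).
\]
By \eqref{eq:mvscaled}, $\E[M(N')]=1/\hat c\le1/\mu$. Subtract $H(0,N')$, which is independent of $N_1$, and use the lemma and the concavity of $M\mapsto\log^{1/4}(e+M)$. This gives
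\[
    |\E[N_1H]|\le4\,\E\bigl[|N_1|(1+N_1^2)\bigr]\log^{1/4}(e+1/\mu).
\]
The constant is $12\sqrt{2/\pi}<10$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mv}]
We may take $d=1$, by setting the other coordinates of the drift to zero. For real $n\ge1$ and $v\in[-1,0]$, consider the prior on $\{-n,1\}$ with likelihood
\[
    L(y)=\frac{e^{-n(y-v)}+e^{y-v}}{e^{nv+n^2/2}+e^{1/2-v}} .
\]
As $n\to\infty$, the reciprocal of the numerator tends almost everywhere to $e^{v-y}\mathbf 1_{\{y>v\}}$, and it is bounded by $e^{v-y}$. So $\bary(Z)\to\E[N\mid N>v+1]-1$. This limit is negative at $v=-1$ and positive at $v=0$. For every large $n$ we can therefore choose $v=v_n\in[-1,0]$ with $\bary(Z)=0$, which means that $\Pi_0=0$. For this prior, $\ell=\log(\hat cZ)$ satisfies
\begin{equation}
\label{eq:ell}
    \ell(y)=\log\hat c+\frac{n^2}2+n\min\{y,v_n\}+O(1+|y|),
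\end{equation}
with an absolute implied constant.

First let $\mu$ be small, and take $n=2+\sqrt{2\log(1/\mu)}$. By \eqref{eq:mvscaled}, $\log\hat c+n^2/2=2n+O(1)$. Then \eqref{eq:Hbounds} and \eqref{eq:ell} give
\[
    H(y)=\sqrt n\,\sqrt{(2+\min\{y,v_n\})_+}+O(1+|y|).
\]
Gaussian integration by parts and $v_n\ge-1$ yield
\[
    \E[NH]=\sqrt n\int_{-2}^{v_n}\frac{\phi(y)}{2\sqrt{2+y}}\,dy+O(1)\ge\phi(2)\sqrt n-O(1).
\]
This proves the bound for all $\mu\le\mu_0$, where $\mu_0>0$ is an absolute constant.

Now fix $\mu>\mu_0$, and let $n\to\infty$ along a sequence with $v_n\to v_*\in[-1,0]$. By \eqref{eq:mvscaled}, $\log\hat c$ stays bounded, so $\ell(y)\sim n^2/2$ for each fixed $y$. By \eqref{eq:Hbounds}, $\Hf'\sim1/(\sqrt2\,n)$ between $\ell(0)$ and $\ell(y)$. Hence \eqref{eq:ell} gives
\[
    H(y)-H(0)\longrightarrow-\frac{(v_*-y)_+}{\sqrt2}.
\]
Lemma~\ref{lem:oscillation}, with $M=1/\hat c\le1/\mu$, provides a dominating function. Therefore
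\[
    \E[NH]\longrightarrow\frac{\Phi(v_*)}{\sqrt2}\ge\frac{\Phi(-1)}{\sqrt2}.
\]
Since $\log^{1/4}(e+1/\mu)$ is bounded for $\mu>\mu_0$, the bound holds in this range as well. The two middle inequalities of the theorem are immediate.
\end{proof}

\end{document}
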